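\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Cs}{\mathcal{S}}
\newcommand{\Ce}{\mathcal{E}}
\newcommand{\Cb}{\mathcal{B}}
\newcommand{\cB}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title{Thin-walled shapes attainable with nearly conformal and elastic shape gradients in three dimensions}
\author{Claude}
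\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shape optimisation method that computes its gradients on a fixed initial domain can only produce deformations that solve a linear elliptic system. In the plane, the Riemann mapping theorem shows that the Cauchy-Riemann system excludes no bounded simply connected shape. We determine what takes its place for thin-walled shapes in three dimensions, for the harmonic, elastic and nearly conformal inner products. The answer is combinatorial. If the complex formed by the walls is collapsible, then, however it is placed in space, it can be matched to any accuracy by an injective deformation of the ball. If the complex is generic and contractible but not collapsible, this is impossible for an open and dense set of placements. The second statement holds for linear elliptic systems of every order.
\end{abstract}

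\section{Introduction}\label{sec:1}
Many shape optimisation codes represent a shape as the image $T(\Omega_0)$ of an initial domain and move a single mesh with $T$. The updates of $T$ are gradients with respect to an inner product on $\Omega_0$. A shape derivative only sees the boundary, so every gradient solves a linear elliptic system in $\Omega_0$. The inner product thus fixes a linear \emph{search space} in advance. The optimal shape can be found without tangling the mesh only if this space contains an injective map onto it.

Common choices lead to Laplace's equation, to linear elasticity \cite{Dw,SS} or to the biharmonic equation \cite{He}. Iglesias, Sturm and Wechsung \cite{ISW} add a least squares Cauchy-Riemann term to the inner product. They obtain very good meshes for simply connected planar shapes and relate this to the Riemann mapping theorem. For three dimensions they suggest linearising the conformality condition, and leave this open. Since conformal maps in space are M\"obius maps, one cannot expect angles to be preserved. The first question is then which shapes can be reached injectively at all.

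For Laplace's equation this is the harmonic mapping problem \cite{IKO2}. It is solved for planar annuli \cite{IKO1}, and sharp bounds for spherical shells are given in \cite{DLLM}. In space, the harmonic extension of a homeomorphism of the sphere need not be injective \cite{La}; see also \cite{Me}. Quasiconformal images of the ball are studied in \cite{GV}. On the algorithmic side, the convergence of shapes in \cite{DHH} is obtained under the assumption that the deformations stay bounded in $W^{1,\infty}$.

We answer the question for shapes that are thin neighbourhoods of a generic two-dimensional complex. The deciding property is collapsibility in the sense of Whitehead, and it is the same for all Lam\'e parameters (Theorem~\ref{thm:main}). Each elementary collapse can be undone by pulling a wall out of an exponentially thin strip of the sphere. Conversely, boundary values that stay near curved walls have small mean oscillation, and this prevents them from enclosing a system of walls that has no free edge.

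Several ideas come from elsewhere. Pulling out a wall is modelled on the exposing of boundary points of Riemann surfaces \cite{FW}. Lemma~\ref{lem:placement}(ii) is a real version of property (P) of Catlin and Sibony \cite{Ca,Si}. The averaging homotopy in Lemma~\ref{lem:lift} is that of Brezis and Nirenberg \cite{BN}. Thin neighbourhoods of Bing's house \cite{Bi} also occur in the work of Lagunov and Fet \cite{LF} on surfaces of bounded curvature.

\subsection*{Structure of the paper}
In Section~\ref{sec:2} we define search spaces and thin-walled shapes and state the main theorem.

In Section~\ref{sec:3} we construct injective deformations for collapsible complexes.

In Section~\ref{sec:4} we prove the obstruction for the remaining complexes.

In Section~\ref{sec:5} we draw the consequences for shape optimisation and give an example.

\section{Search spaces and thin-walled shapes}\label{sec:2}
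We write $B\subset\R^3$ for the open unit ball, $\Sp=\partial B$, and $Pf$ for the Poisson integral of $f$. The open $\eps$-neighbourhood of a set $X$ is $X^\eps$, and $\|\cdot\|$ is the supremum norm.

\subsection{Nearly conformal inner products}
Up to a factor, the linearisation of $DT^\top DT=(\det DT)^{2/3}I$ at the identity is
\[
\Cb u:=\sym Du-\tfrac13(\Div u)I=0 .
\]
The three-dimensional versions of the inner products of \cite{ISW} are therefore
\begin{equation}\label{eq:ip}
\tfrac1\alpha(\Cb u,\Cb v)_{L^2}+(Du,Dv)_{L^2},\qquad
\tfrac1\alpha(\Cb u,\Cb v)_{L^2}+(\sym Du,\sym Dv)_{L^2}.
\end{equation}
Their Euler-Lagrange equations are the Lam\'e system
\begin{equation}\label{eq:lame}
\Delta u+\kappa\nabla\Div u=0,
\end{equation}
with $\kappa=1/(3+6\alpha)$ and $\kappa=(1+3\alpha)/(3+3\alpha)$, respectively. For $\kappa\ge0$ we denote by $\Cs_\kappa$ the space of solutions of \eqref{eq:lame} in $B$. It belongs to the following class.

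\begin{definition}\label{def:search}
Let $m\ge1$ and
\[
\mathfrak a(u,v)=\sum_{|\beta|,|\beta'|\le m}\int_B A_{\beta\beta'}\partial^\beta u\cdot\partial^{\beta'}v\,dx,\qquad A_{\beta\beta'}\in W^{m,\infty}(B;\R^{3\times3}).
\]
Assume that the symbol $\sigma(x,\xi)=\sum_{|\beta|=|\beta'|=m}A_{\beta\beta'}(x)\xi^{\beta+\beta'}$ is positive definite for $x\in\cB$ and $\xi\ne0$. Let $V\subset L^\infty(B;\R^3)$ be a finite dimensional space. The associated \emph{elliptic search space} consists of all $T\in H^m_{\rm loc}(B;\R^3)$ for which there is $f\in V$ with $\mathfrak a(T,v)=\int_B f\cdot v\,dx$ for all $v\in C_c^\infty(B;\R^3)$.
\end{definition}

Such maps satisfy interior $C^{1,1/2}$ estimates in terms of $\|T\|+\|f\|$; see \cite[Ch.~6]{Mor}.

\subsection{Complexes}
A \emph{complex} $K$ is a finite simplicial complex of dimension at most two in $\R^3$, which we identify with the union of its simplices. A simplex is \emph{free} if it is a proper face of exactly one simplex. Removing both is a \emph{collapse}, and $K$ is \emph{collapsible} if collapses reduce it to a vertex.

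The \emph{link} of a point of $K$ is the graph in which $K$ meets a small sphere around that point. We call $K$ \emph{generic} if every edge lies in at most three triangles and no link contains two disjoint cycles. This allows all junctions that occur in soap films, as well as free edges. A \emph{foam} is a nonempty union of triangles whose links are connected and have no cut point.

\begin{lemma}\label{lem:foam}
A generic contractible complex that is not collapsible contains a foam.
\end{lemma}
\begin{proof}
Collapse for as long as possible. The result is contractible, is not a point and has no free simplex. Hence it is not a graph. Let $Y$ be the union of its triangles. Every edge of $Y$ lies in two or three triangles, so the nodes of the links of $Y$ have degree two or three. If such a link were disconnected or had a cut point, it could be disconnected by removing at most one open arc. Both sides would then contain a cycle, which is excluded.
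\end{proof}

We use standard facts on regular neighbourhoods \cite{RS} and the approximation theorem of Moise and Munkres \cite{Moi,Mu}. The latter states that a homeomorphism between open subsets of $\R^3$ can be approximated in the fine $C^0$ topology by piecewise linear (PL) homeomorphisms and by diffeomorphisms. If it maps one relatively closed smooth surface onto another, the diffeomorphisms can be chosen to do so too.

\subsection{Attainable placements}
If $K$ is contractible, its regular neighbourhoods are bounded by spheres, and so they are balls by Alexander's theorem. Topology alone therefore does not prevent us from deforming $B$ into a thin neighbourhood of $K$.

\begin{definition}
A \emph{placement} is a homeomorphism $h$ of $\R^3$. Placements carry the topology of uniform convergence. Given $K$ and a search space $\Cs$, we call $h$ \emph{attainable} if for every $\eps>0$ there are an injective $T\in\Cs$ and a placement $h'$ such that
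\begin{equation}\label{eq:attain}
\|h'-h\|<\eps\qquad\text{and}\qquad h'(K)\subset T(B)\subset h(K)^\eps .
\end{equation}
\end{definition}

In words, the deformed ball contains all walls, displaced by less than $\eps$, and nothing far from them. The attainable placements form a closed set. It is empty unless $K$ is contractible, because $K$ is a retract of its small neighbourhoods.

\begin{theorem}\label{thm:main}
Let $K$ be a contractible complex.
\begin{itemize}
\item[(i)] If $K$ is collapsible, then every placement is attainable in $\Cs_\kappa$, for every $\kappa\ge0$. The maps $T$ can be chosen to be smooth embeddings of $\cB$.
\item[(ii)] If $K$ is generic and not collapsible, then for every elliptic search space the attainable placements are nowhere dense.
\end{itemize}
In particular, all placements of a generic complex are attainable in $\Cs_\kappa$ if and only if the complex is collapsible.
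\end{theorem}

\section{Collapsible complexes}\label{sec:3}
In this section $\kappa\ge0$ is fixed and $\lambda:=\kappa/(\kappa+2)\in[0,1)$. We call $T\in\Cs_\kappa$ \emph{untangled} if it is a smooth embedding of $\cB$ with $\det DT>0$.

\subsection{Solutions of the Lam\'e system}
For $f\in C^\infty(\Sp;\R^3)$ let $\Ce f$ be the solution of \eqref{eq:lame} with boundary values $f$.

\begin{lemma}\label{lem:poisson}
We have $|\Ce f|\le C\,P|f|$ in $B$.
\end{lemma}
\begin{proof}
We use an Almansi representation. Put $H=Pf$, $\beta=1/(\kappa+2)$ and $\varphi(x)=\frac\lambda2\int_0^1s^{\beta-1}(\Div H)(sx)\,ds$. Then $\varphi$ is harmonic and $x\cdot\nabla\varphi+\beta\varphi=\frac\lambda2\Div H$. The Lam\'e operator maps $H+(1-|x|^2)\nabla\varphi$ to
\[
\nabla\big(\kappa\Div H-2(\kappa+2)(x\cdot\nabla\varphi+\beta\varphi)\big)=0,
\]
so this function is $\Ce f$. The second derivatives of the Poisson kernel are $O(|x-z|^{-4})$. Also $|sx-z|\ge\max(1-s,|x-z|/2)$ for $z\in\Sp$. Hence $|\nabla\varphi(x)|\le C\int_\Sp|x-z|^{-3}|f(z)|\,dz$.
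\end{proof}

We also need solutions that are singular along a line. Let $(e_0,e_1,e_2)$ be a positively oriented orthonormal frame. For $w\in\R^3$ write $\hat w=w\cdot e_1+i\,w\cdot e_2$, and put $\zeta=\hat x$. Given $p,v\in\R^3$, define for $\operatorname{Re}\zeta\ge0$, $\zeta\ne0$,
\begin{equation}\label{eq:model}
u(\zeta)=p\log|\zeta|+v\arg\zeta+Q(\arg\zeta),
\end{equation}
where
\[
Q\cdot e_0=0,\qquad \hat Q(\theta)=-\tfrac\lambda2\,\overline{(\hat p-i\hat v)}\,(1+e^{2i\theta}).
\]
This solves \eqref{eq:lame}. Indeed, for functions of $\zeta$ the system says that $u\cdot e_0$ is harmonic and that $\hat u_{\zeta\bar\zeta}+\lambda\overline{\hat u_{\zeta\zeta}}=0$. The latter holds for $\hat u=\phi-\lambda\zeta\overline{\phi'}+\overline\psi$ with $\phi,\psi$ holomorphic, and \eqref{eq:model} has this form with $\phi=\frac12(\hat p-i\hat v)\log\zeta$. We note that
\begin{equation}\label{eq:Q}
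Q(\pm\pi/2)=0,\qquad |Q'|\le\lambda(|p|+|v|),\qquad Q=0\ \text{ if }\hat p=i\hat v .
\end{equation}

\subsection{Attaching a wall}
We use coordinates $(a,b,c)$ on the cube $Z=[-2,2]^3$, with unit vectors $e_a,e_b,e_c$. We put $Z^-=Z\cap\{c\le0\}$ and $F=[-1,1]^2\times[0,1]$.

\begin{proposition}\label{prop:wall}
Let $T$ be untangled and let $\iota:Z\to\R^3$ be a topological embedding with $\iota^{-1}(T(\cB))=Z^-$. Suppose that $\iota$ maps every segment parallel to $e_b$ to a set of diameter less than $\eps$. Then there are an untangled $T'$ and a homeomorphism $g$ of $\R^3$ such that
\[
\|g-\id\|<\eps,\qquad T'(\cB)=g\big(T(\cB)\cup\iota(F)\big).
\]
\end{proposition}

\begin{proof}
We compose $g$ from one homeomorphism that only changes the coordinate $b$ and finitely many \emph{small corrections}. By these we mean homeomorphisms that can be taken as close to the identity as we wish.

\medskip
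\emph{Step 1: choice of the chart.} After a small correction we may replace $\iota$ by a smooth embedding $\Xi$ with the same properties. Consider the curve $z(a)=T^{-1}(\Xi(a,0,0))$ in $\Sp$ and the frame
\[
e_0=z'/|z'|,\qquad e_1=-z,\qquad e_2=e_0\times e_1 .
\]
Let $y$ be the signed distance in $\Sp$ from the curve, increasing in the direction $e_2$. Through $T^{-1}\circ\Xi$ we regard $(a,b)$ as coordinates on $\Sp$. Reflecting $b$ if necessary, we have $\partial_by>0$ near the curve. So $(a,y)$ are coordinates on a strip $\Sigma=\{|a|\le7/4,\ |y|\le y_0\}$, where $y_0<1/2$.

Put $\tau=\Xi_a(a,0,0)=DT\,z'$. We may assume that $\hat\tau$ has no zero. Indeed, the matrices $M$ for which some $z'(a)$ is an eigenvector of $DT(z(a))+M$ lie in a two-parameter family of affine spaces of codimension three, and so they form a null set. For small $M$, replacing $T$ by $T+Mx$ amounts to composing $T$ and $\Xi$ with a diffeomorphism close to the identity.

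Since $\hat\tau\ne0$, there are smooth real functions $t_1,t_2$ of $a$ such that
\[
p_0=DT\,e_1+t_1\tau,\qquad v_0=DT\,e_2+t_2\tau\qquad\text{satisfy}\qquad\hat p_0=i\hat v_0 .
\]
Let $u_{a,c}$ and $Q_{a,c}$ be given by \eqref{eq:model} with the frame at $z(a)$ and with
\[
p=-\Xi_c(a,0,c),\qquad v=\Xi_b(a,0,c).
\]
Our orientations give $\det(\Xi_a,p,v)>0$. We claim that after small corrections of $\Xi$,
\begin{equation}\label{eq:normal}
(p,v)=(p_0,v_0)\ \text{ at }c=0,\qquad \det\big(\Xi_a,\,p,\,v+Q_{a,c}'(\theta)\big)>0
\end{equation}
for $|a|\le7/4$, $0\le c\le1$ and $|\theta|\le\pi/2$.

Take the time-one flow of a field $c\,w(a)$, cut off outside a thin layer around $\{c=0\}$ and near $\partial Z$. It is uniformly close to the identity and fixes $\{c=0\}$. Its derivative there is $\exp(w\otimes e_c)$, which for suitable $w$ maps $e_c$ to any given vector with positive $c$-component. Composing $\Xi$ with it we achieve $p=p_0$ at $c=0$.

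With $p$ now fixed, the vectors $v$ satisfying the inequality in \eqref{eq:normal} for all $\theta$ form an open convex set. By \eqref{eq:Q} and $\lambda<1$, it contains large multiples of $\Xi_a\times p$, and at $c=0$ it contains $v_0$. A partition of unity gives a smooth selection that equals $v_0$ at $c=0$. Averaging over $\theta$ shows that it has positive $b$-component in the chart. It is therefore realised by the flow of a field $b\,w(a,c)$, cut off outside a thin layer around $\{b=0\}$ and near $\partial Z$. This flow does not change $p$. It preserves $Z^-$, since $v_0$ is tangent to $T(\Sp)$. The claim follows.

\medskip
\emph{Step 2: the new boundary values.} Let $\chi$ and $\eta$ be smooth even functions with values in $[0,1]$ that are nonincreasing on $[0,\infty)$. We require that $\chi=1$ on $[-1,1]$ and $\supp\chi\subset[-1-\epsilon,1+\epsilon]$, with $\epsilon<1/2$ small, and that $\eta=1$ near $0$ and $\supp\eta\subset(-y_0,y_0)$. For large $k$ put $\delta=e^{-k}$ and write $\delta+iy=\rho e^{i\theta}$. Define
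\begin{equation}\label{eq:data}
D_k=\frac{\chi(a)\eta(y)}k\big(-\log\rho\;e_c+\theta\,e_b+q(a,\theta)\big),\qquad
q=D\Xi(a,0,\chi(a))^{-1}Q_{a,\chi(a)}.
\end{equation}
Let $\gamma_k=\Xi((a,b,0)+D_k)$ on $\Sigma$ and $\gamma_k=T$ on the rest of $\Sp$.

By \eqref{eq:normal} we have $1+\partial_\theta q_b>0$. The first two components of $(a,b,0)+D_k$, as functions of $(a,y)$, have Jacobian
\[
\partial_yb+t\,(1+\partial_\theta q_b)+O\big((1+t)/k\big),\qquad t=\chi\eta\,\partial_y\theta/k\ge0 .
\]
Here we used $\partial_ab=O(y)$ and $|y\,\partial_y\theta|\le1$. For large $k$ this is positive. So these components define a diffeomorphism of the $(a,b)$-square that is the identity near its boundary. The same holds with $D_k$ multiplied by any number in $[0,1]$, which allows us to cut this diffeomorphism off in $c$. Hence $\gamma_k$ is an embedding, and in the chart its image is a graph. Up to a correction of size $O(1/k)$, the region that it bounds is given in the chart by
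\[
c\le\chi(a)\psi_k(y),\qquad\psi_k=k^{-1}\eta\log(1/\rho).
\]
The function $\psi_k$ is even, $\psi_k(0)=1$, and it decreases strictly in $|y|$ until it vanishes. Changing only $b$, we can therefore turn this region into $\{c\le\chi(a)\psi(b)\}$, where $\psi$ has the same properties, $\psi(1)=1-\epsilon$ and $\psi(1+\epsilon)=0$. Each ray from $(0,0,-1)$ crosses the boundary of this set and that of $Z^-\cup F$ once. A radial correction of size $O(\epsilon)$ carries one set to the other.

We put $T_k=\Ce\gamma_k$. It remains to show that $\det DT_k>0$ on $\cB$ for large $k$. Then, by the mapping degree, $T_k$ covers every point inside $\gamma_k(\Sp)$ once and no point outside. Since it is an open map on $B$, it is an embedding, and we can take $T'=T_k$.

\medskip
\emph{Step 3: localisation.} Suppose that $\det DT_k(x_k)\le0$ along a sequence of points $x_k\in\cB$. We pass to subsequences without comment. Put $m_k=\gamma_k-T$ and $\ell(t)=1+|\log t|$. Since $|\chi'|\le C\sqrt\chi$, we have on $\Sigma$
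\begin{equation}\label{eq:mk}
|m_k|+|\partial_am_k|\le C\sqrt{\chi(a)}\,\ell(\rho)/k,\qquad|\partial_ym_k|\le C/(k\rho).
\end{equation}
The functions $m_k$ tend to zero in $L^1(\Sp)$, and smoothly away from $z(\supp\chi)$. By Lemma~\ref{lem:poisson} and local Schauder estimates \cite{ADN}, $T_k\to T$ in $C^1$ away from this arc. So $x_k\to z(a_*)$ with $a_*\in\supp\chi$.

Let $z_k=z(a_k)$ be the point of the curve nearest to $x_k$. Use the frame at $z_k$ and put $\zeta(x)=\widehat{x-z_k}$, so that $\operatorname{Re}\zeta\ge0$ on $\cB$. Suppressing the index $k$, we set
\[
r=|\zeta(x_k)+\delta|,\qquad s=k^{-1}\log(1/r)\in(0,1],\qquad\mu=\chi(a_k)/k,\qquad N=r+\mu .
\]
Then $|x_k-z_k|\le r\to0$. We may assume that
\[
s\to s_*,\qquad r/N\to\sigma_0,\qquad\mu/N\to\sigma_1,\qquad(\zeta(x_k)+\delta)/r\to e^{i\theta_*},
\]
where $|\theta_*|\le\pi/2$. We put $c_k=\chi(a_k)s$ and $c_*=\chi(a_*)s_*$.

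On $\Sp$ let $R$ be the distance from $z_k$, so that $\zeta=iy+O(R^2)$ on $\Sigma$. Let $\omega$ be the harmonic measure at $(1-r)z_k$. Its density is comparable to $r/(r+R)^3$. For $t\ge1$, each of the sets $\{R>tr\}$, $\{|y|<r/t\}$ and $\{|\operatorname{Im}\zeta|<r/t\}$ has measure $O(1/t)$. Consequently $\ell(\rho/r)$ and $\ell(|\zeta+\delta|/r)$ are bounded in $L^4(\omega)$. Moreover
\begin{equation}\label{eq:moments}
\int_\Sigma R\,\ell(\rho)\,d\omega\le Cr^{3/4}\ell(r)\le C\sqrt r,\qquad\int_\Sigma R^2\ell(\rho)\,d\omega\le Cr .
\end{equation}
The first bound is H\"older's inequality with exponents $4/3$ and $4$. The second holds because $\ell(\rho)/R$ is bounded in $L^1(\Sigma)$.

We call a sequence $f_k$ on $\Sp$ \emph{negligible} if it tends to zero in $L^1(\omega)$ and uniformly on $\Sp\cap B_{r/2}(x_k)$. For points of $B\cap B_{r/4}(x_k)$, the Poisson kernel outside $B_{r/2}(x_k)$ is at most a constant times the density of $\omega$. So by Lemma~\ref{lem:poisson}, if $f_k$ is negligible, then $\Ce f_k\to0$ uniformly on $\cB\cap B_{r/4}(x_k)$.

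\medskip
\emph{Step 4: derivatives across the curve.} We compare $T_k-T$ with the exact solution
\[
W(x)=w(\zeta(x)),\qquad w(\zeta)=\Xi(a_k,0,c_k)-\Xi(a_k,0,0)+\mu\,u_{a_k,c_k}\big((\zeta+\delta)/r\big).
\]
We claim that on $\Sigma$
\begin{equation}\label{eq:expand}
|m_k-w(iy)|\le C\Big(\frac{R\,(\sqrt{\chi(a_k)}+R)\,\ell(\rho)}k+\mu^2\ell(\rho/r)^2+\mu\,(1-s)\frac\delta\rho\Big).
\end{equation}
First replace $a$ by $a_k$, using \eqref{eq:mk} and the Lipschitz continuity of $\sqrt\chi$. Next replace $b$ by $0$ and $\eta$ by $1$, which costs $C|y|\mu\,\ell(\rho)$. Both errors are covered by the first term. The argument of $\Xi$ in $\gamma_k$ has become
\[
(a_k,0,c_k)+\mu\big(-\log(\rho/r)\,e_c+\theta\,e_b+q(a_k,\theta)\big).
\]
Taylor expansion at $(a_k,0,c_k)$ produces the second term. Finally, $D\Xi(a_k,0,c_k)\,q$ differs from $Q_{a_k,c_k}$ by $O((1-s)\cos\theta)$, and $\cos\theta=\delta/\rho$. This proves \eqref{eq:expand}.

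After division by $N$, each term on the right is negligible. By \eqref{eq:moments} the first has integral $O(\sqrt{\mu r/k}+r/k)=o(N)$. It satisfies the same bound on $\Sp\cap B_{r/2}(x_k)$, where $R\le2r$ and $\rho\ge r/3$. For the second we use $\mu\to0$. For the third we use $1-s=k^{-1}\log(r/\delta)$, which gives $(1-s)\delta/\rho\le\min(1,r/(k\rho))$.

The quotient $(w(iy)-w(\zeta))/N$ is negligible as well. It is bounded in $L^4(\omega)$, and for each fixed $t$ it tends to zero uniformly where $R\le tr$ and $\rho\ge r/t$. Outside $\Sigma$ we have $m_k=0$, and $\int|W|\,d\omega\le C\mu\,r\,\ell(r)$ there. Altogether,
\[
T_k-T-W=o(N)\quad\text{uniformly on }\cB\cap B_{r/4}(x_k).
\]
By \eqref{eq:data}, the derivatives of order $j=1,2,3$ of $m_k$ and $W$ on $\Sp\cap B_{r/2}(x_k)$ are $O(Nr^{-j})$. Schauder estimates at scale $r$ and interpolation now give $D(T_k-T-W)(x_k)=o(N/r)$. Hence
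\begin{equation}\label{eq:across}
\frac rN\,DT_k(x_k)\,e_j\to d_j:=\sigma_0\,DT\,e_j+\sigma_1\,\partial_{e_j}u_{a_*,c_*}(e^{i\theta_*}),\qquad j=1,2 .
\end{equation}

\emph{Step 5: the derivative along the curve.} Here an error $o(N/r)$ would be too large, so we use the rotational symmetry of \eqref{eq:lame}. Choose a skew matrix $\Lambda$ with $\Lambda z_k=z'(a_k)$ whose orbit through $z_k$ has the same geodesic curvature as the curve. These matrices are bounded in $k$. The $y$-component of the field $x\mapsto\Lambda x$ vanishes at $z_k$. So does its derivative along the curve, by the choice of $\Lambda$, and its derivative across the curve, by skewness. On $\Sigma$ this field therefore equals $(1+O(R))\partial_a+O(R^2)\partial_y$.

With $U=T_k-T$, the function $DU\,\Lambda x-\Lambda U$ solves \eqref{eq:lame}. Thus
\begin{equation}\label{eq:rot}
DU\,\Lambda x=\Ce(Dm_k\,\Lambda x-\Lambda m_k)+\Lambda\,\Ce m_k .
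\end{equation}
The term $R^2\partial_ym_k$ is negligible, because by \eqref{eq:mk}
\[
\int R^2|\partial_ym_k|\,d\omega\le C\int\frac{r\,da}{r+|a-a_k|}\int\frac{dy}{k\rho}\le Cr\,\ell(r).
\]
The functions $m_k$ and $\partial_am_k$ are bounded. Furthermore $a\to a_*$, $y\to0$ and $k^{-1}\log(1/\rho)\to s_*$, both in $\omega$-measure and uniformly on $\Sp\cap B_{r/2}(x_k)$. Up to negligible terms, $m_k$ is therefore a constant and $Dm_k\,\Lambda x$ is the constant $d_0-\tau(a_*)$, where
\[
d_0=\Xi_a(a_*,0,c_*)+\chi'(a_*)s_*\,\Xi_c(a_*,0,c_*).
\]
Since $\Ce$ preserves constants, \eqref{eq:rot} yields $DT_k(x_k)\,\Lambda x_k\to d_0$.

\medskip
\emph{Step 6: conclusion.} We have $\Lambda x_k\to z'(a_*)$. So our assumption implies $\det(d_0,d_1,d_2)\le0$.

If $\sigma_0=0$, then $\sigma_1=1$. Using polar coordinates in \eqref{eq:across} we find
\[
\det(d_0,d_1,d_2)=\det\big(\Xi_a,\,p,\,v+Q'(\theta_*)\big),
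\]
which is positive by \eqref{eq:normal}.

If $\sigma_0>0$, then $c_k=\mu\log(1/r)=O(r\log(1/r))$, and so $c_*=0$. Also $\chi'(a_*)s_*=0$, since its square is at most $Cc_*$. Hence $d_0=\tau$ and $u_{a_*,c_*}=p_0\log|\zeta|+v_0\arg\zeta$. Modulo $\tau$, and in the basis $(p_0,v_0)$, the pair $(d_1,d_2)$ is the derivative of the holomorphic function $\sigma_0\zeta+\sigma_1\log\zeta$. Therefore
\[
\det(d_0,d_1,d_2)=|\sigma_0+\sigma_1e^{-i\theta_*}|^2\det(\tau,p_0,v_0)>0 .
\]
In both cases we have a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Let $K_0\subset\dots\subset K_n=K$, where $K_0$ is a vertex and $K_j$ collapses to $K_{j-1}$ through a simplex $S_j$ and its free face. Since attainability is a closed condition, we may assume that $h$ is a diffeomorphism. Fix $\eps>0$.

We construct polyhedral balls $N_j$, placements $h_j$ and untangled maps $T^{(j)}$ with
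\[
K_j\subset\operatorname{int}N_j,\quad h(N_j)\subset h(K)^{\eps/2},\quad T^{(j)}(\cB)=h_j(N_j),\quad\|h_j-h\|<\eps/2 .
\]
We also require that $S\cap N_j$ is a regular neighbourhood of $S\cap K_j$ in $S$, for every simplex $S$ of $K$. For $j=n$ this gives \eqref{eq:attain}.

Let $N_0$ be a small cube centred at $K_0$. Its image under $h$ is strictly star-shaped, so a radial homeomorphism close to the identity makes it a round ball. We take for $T^{(0)}$ a similarity.

Given $N_{j-1}$, let $D$ be the closure of $S_j\setminus N_{j-1}$. By the regular neighbourhood property there are two cases. Either $D$ is a segment that meets $N_{j-1}$ in an endpoint, or it is a disc that meets $N_{j-1}$ in a boundary arc. In both cases shelling moves shrink $D$ ambiently into a neighbourhood of a point of $\partial N_{j-1}$, where it is standard. So there is a PL chart, defined on a neighbourhood of $Z$, in which $N_{j-1}=\{c\le0\}$ and
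\[
D=\{0\}\times\{0\}\times[0,1]\qquad\text{or}\qquad D=[-1,1]\times\{0\}\times[0,1].
\]
Let $N_j$ be the union of $N_{j-1}$ and the box of points within sup-distance $t$ of $D$ in this chart. For small $t$, the added set is a derived neighbourhood of $D$ in the closure of $\R^3\setminus N_{j-1}$, for a triangulation compatible with $K$. It covers the rest of $S_j$. In any other simplex that contains the free face, it adds a small neighbourhood of the new vertex or a thin strip along the new edge. It misses the remaining simplices. So the regular neighbourhood property persists.

Rescale the coordinates so that the added box becomes $F$, and compose the chart with $h_{j-1}$. The images of the segments parallel to $e_b$ have diameters tending to zero with $t$. For small $t$, Proposition~\ref{prop:wall} therefore provides $T^{(j)}$ and $h_j=g\circ h_{j-1}$ as required.\qed

\section{Non-collapsible complexes}\label{sec:4}
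In this section $\Cs$ is an elliptic search space and $K$ is a complex that contains a foam $Y$.

\subsection{A curved placement}
\begin{lemma}\label{lem:placement}
There are bi-Lipschitz placements $h_*$ arbitrarily close to the identity such that $X=h_*(K)$ has the following properties.
\begin{itemize}
\item[(i)] Every $C^1$ curve in $X$ is constant.
\item[(ii)] For every $t>0$ there is $\phi\in C^\infty(\R^3)$ with $|\phi|<t$ and $D^2\phi>I$ on $X$.
\end{itemize}
\end{lemma}
\begin{proof}
Enumerate the rationals as $q_1,q_2,\dots$ and put
\[
G(x)=\sum_{i=1}^3g(x_i),\qquad g(s)=\sqrt{1+s^2}+\sum_n2^{-n}\big(|s-q_n|-|q_n|\big).
\]
Cut $G$ off outside a large ball that contains $K$ in its interior. Cover $K$ by finitely many planes and choose a vector $e$ parallel to none of them. If $|e|$ is small, then $x\mapsto x+G(x)e$ is bi-Lipschitz and close to the identity. Let $h_*$ be its inverse. Then $X$ lies in the large ball, and is a finite union of compact sets on each of which $G$ agrees with an affine function.

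(i) A nonconstant $C^1$ curve $x(s)$ in $X$ has a piece that lies in one of these sets and on which some $x_i'$ does not vanish. Along this piece $G\circ x$ is differentiable. But its right and left derivatives differ by $\sum_l(g'_+-g'_-)(x_l)\,|x_l'|$, which is positive whenever $x_i$ is rational.

(ii) The function $G$ is strongly convex on the large ball. On each of the compact sets we can therefore subtract the affine function, mollify and multiply by a fixed constant. It remains to show that the property passes from compact sets $X_1$ and $X_2$ to their union.

Take $\phi_1$ for $X_1$, cut off so that $|\phi_1|<t/2$ everywhere. The compact set $X_2\setminus\{D^2\phi_1>I\}$ misses $X_1$. Let $\eta$ be a cut-off function that equals $1$ near this set and $0$ near $X_1$. For any $L>0$ there is $\phi_2$ with $|\phi_2|<1$ and $D^2\phi_2>LI$ on $X_2$. Differentiating in a unit direction, we find on $X_2$
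\[
(\eta^2e^{\phi_2})''=e^{\phi_2}\big(\eta^2\phi_2''+(\eta\phi_2'+2\eta')^2-2\eta'^2+2\eta\eta''\big)\ge\eta^2L/3-C,
\]
where $C$ depends only on $\eta$. On the closure of $X_2\cap\{\eta<1\}$ we have $D^2\phi_1>I$ with a uniform margin. So $\phi_1+s\eta^2e^{\phi_2}$ has the required properties if we first choose $s$ small and then $L$ large.
\end{proof}

\subsection{Boundary values of solutions}
For a spherical cap $I\subset\Sp$ and a function $\gamma$ on $\Sp$, let $\gamma_I$ be the mean of $\gamma$ over $I$, and let $\osc_I\gamma$ be the mean of $|\gamma-\gamma_I|$ over $I$. We put $[\gamma]=\sup_I\osc_I\gamma$.

\begin{lemma}\label{lem:bmo}
Let $X$ be as in Lemma~\ref{lem:placement}. Let $T_k\in\Cs$ with $T_k(B)\subset X^{1/k}$, let $1/2\le\varrho_k<1$, and put $\gamma_k(z)=T_k(\varrho_kz)$ for $z\in\Sp$. Then $[\gamma_k]\to0$.
\end{lemma}
\begin{proof}
A system has no maximum principle in general, so we first reduce to harmonic maps. Let $H_k$ be the harmonic function in $B_{\varrho_k}$ with the boundary values of $T_k$.

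\emph{Claim: $T_k-H_k\to0$ uniformly on $B_{\varrho_k}$.} It suffices to take any points $x_k\in B_{\varrho_k}$ and to prove that $(T_k-H_k)(x_k)\to0$ along a subsequence. Put $t_k=\varrho_k-|x_k|$ and $w_k(\xi)=T_k(x_k+t_k\xi)$, on the rescaled ball $B^k$ with centre $o_k$ and radius $R_k\ge1$. The defining functions $d_k=(R_k^2-|\xi-o_k|^2)/(2R_k)$ converge, along a subsequence, to that of a ball or half-space $B^\infty$.

The right-hand sides of the equations for $T_k$ are bounded as distributions. Since $V$ is finite dimensional, they are bounded in $L^\infty$. So $w_k$ solves a system $\mathfrak a_k(w_k,\cdot)=f_k$ in $B^k$ with bounded $f_k$. Its coefficients $t_k^{2m-|\beta|-|\beta'|}A_{\beta\beta'}(x_k+t_k\xi)$ are bounded in $W^{m,\infty}$ and uniformly elliptic. By the interior estimates, a subsequence of $w_k$ converges in $C^1_{\rm loc}(B^\infty)$ to a solution of a limit system. The limit takes values in $X$, so it is a constant $w_\infty$ by Lemma~\ref{lem:placement}(i).

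For $\varphi\in C_c^\infty(\R^3;\R^3)$ we test with $\Phi_k=d_k^{2m-1}\varphi\in H_0^m(B^k)$. As $w_\infty$ solves the limit system,
\[
\mathfrak a_k(w_k-w_\infty,\Phi_k)=\int_{B^k}f_k\cdot\Phi_k-\mathfrak a_k(w_\infty,\Phi_k)\to0 .
\]
On the left we integrate by parts until no derivative falls on $w_k-w_\infty$. The volume term tends to zero by bounded convergence. All derivatives of $\Phi_k$ of order less than $2m-1$ vanish on $\partial B^k$, so there is only one boundary term. With $\sigma_k$ the symbol evaluated at the unit normal, we obtain
\[
\int_{\partial B^k}\sigma_k\,(w_k-w_\infty)\cdot\varphi\;ds\to0 .
\]
Since the $w_k$ are bounded, this extends to continuous $\varphi$ with compact support. The matrices $\sigma_k$ converge locally uniformly to an invertible limit. Hence the measures $(w_k-w_\infty)\,ds$ on $\partial B^k$ tend weakly to zero. The Poisson kernels of $B^k$ at the origin converge locally uniformly, and they have mass $O(1/R)$ outside the ball of radius $R$. Thus $H_k(x_k)\to w_\infty=\lim T_k(x_k)$, which proves the claim.

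Now fix $t>0$ and take $\phi$ from Lemma~\ref{lem:placement}(ii). By the claim, for large $k$ the map $P\gamma_k$ takes values in the open set where $|\phi|<t$ and $D^2\phi>I$. Then $\phi(P\gamma_k)-\frac12|P\gamma_k|^2$ is subharmonic. Comparing it with the Poisson integral of its boundary values gives
\[
P\big(|\gamma_k-P\gamma_k(x)|^2\big)(x)=P|\gamma_k|^2(x)-|P\gamma_k(x)|^2\le4t\qquad(x\in B).
\]
For every cap $I$ there is a point $x$ whose Poisson kernel is at least $1/(C|I|)$ on $I$. Hence $[\gamma_k]\le C\sqrt t$.
\end{proof}

\subsection{Maps of small oscillation that avoid a foam}
\begin{lemma}\label{lem:lift}
Let $W$ be a closed cube with $Y\subset\operatorname{int}W$. There is $\beta>0$ such that every continuous map $\gamma:\Sp\to\operatorname{int}W\setminus Y$ with $[\gamma]\le\beta$ is null-homotopic in $\operatorname{int}W\setminus Y$.
\end{lemma}
\begin{proof}
We cut $W$ along $Y$. That is, we triangulate $W$ with $Y$ as a subcomplex and glue the closed tetrahedra only along the triangles not in $Y$. This gives a compact space $M$ and a projection $q:M\to W$.

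The points of $M$ above a point of $Y$ correspond to the regions into which its link divides the sphere. The link is connected and has no cut point, so each region is bounded by a simple closed curve. Near the corresponding point, $q$ therefore maps $M$ bijectively onto the cone over a closed disc. Thus $M$ is a manifold with boundary, $q$ maps its interior homeomorphically onto $\operatorname{int}W\setminus Y$, and $q$ is \emph{locally injective}. The last property would fail at a free edge.

Embed $M$ in a Euclidean space. Choose $\vartheta>0$ so small that $M^\vartheta$ retracts onto $M$ and that $q(x)\ne q(x')$ whenever $0<|x-x'|\le8\vartheta$. By compactness there is $\delta>0$ such that
\begin{equation}\label{eq:gap}
|q(x)-q(x')|\le4\delta\quad\Longrightarrow\quad|x-x'|<\vartheta/2\ \text{ or }\ |x-x'|>8\vartheta .
\end{equation}
Let $\tilde\gamma=q^{-1}\circ\gamma$.

\emph{Claim: if $\beta$ is small, then $\osc_I\tilde\gamma<\vartheta$ for all caps $I$.} Suppose not. Since $\tilde\gamma$ is continuous, there is a smallest radius $r_0>0$ of a cap $I_0$ with $\osc_{I_0}\tilde\gamma=\vartheta$. All caps of radius at most $r_0$ satisfy $\osc_I\tilde\gamma\le\vartheta$.

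Let $\bar\gamma$ be the mean of $\gamma$ over the cap concentric with $I_0$ of twice the radius. Call $z\in I_0$ \emph{good} if the mean of $|\gamma-\bar\gamma|$ is at most $\delta$ on every cap with centre $z$ and radius at most $r_0$. By the Hardy-Littlewood maximal inequality, the points that are not good make up a fraction at most $C\beta/\delta$ of $I_0$.

Let $z$ and $z'$ be good. We connect them by a continuous path of caps: inflate the point $z$ to radius $r_0$, move the centre to $z'$ within $I_0$, and deflate. If $C\beta\le\delta$, the mean of $|\gamma-\bar\gamma|$ is at most $\delta$ on every cap $I$ of this path. By Chebyshev's inequality, $I$ contains a point $z''$ with
\[
|\gamma(z'')-\bar\gamma|\le3\delta\qquad\text{and}\qquad|\tilde\gamma(z'')-\tilde\gamma_I|\le3\vartheta .
\]
Since $|\gamma(z)-\bar\gamma|\le\delta$, we may apply \eqref{eq:gap} to $\tilde\gamma(z)$ and $\tilde\gamma(z'')$. It shows that $|\tilde\gamma_I-\tilde\gamma(z)|$ never lies in $[4\vartheta,5\vartheta]$. This quantity starts at zero and varies continuously, so $|\tilde\gamma(z')-\tilde\gamma(z)|<4\vartheta$. Using \eqref{eq:gap} once more, $|\tilde\gamma(z')-\tilde\gamma(z)|<\vartheta/2$. Consequently
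\[
\osc_{I_0}\tilde\gamma\le\vartheta/2+C(\operatorname{diam}M)\beta/\delta<\vartheta
\]
for small $\beta$. This contradiction proves the claim.

By the claim, all means $\tilde\gamma_I$ lie in $M^\vartheta$. Let the radius of the cap centred at $z$ grow from zero until the cap is all of $\Sp$, and retract the mean onto $M$. This contracts $\tilde\gamma$ in $M$. Using a collar of $\partial M$, we obtain a contraction in the interior of $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
We first show that the placement $h_*$ of Lemma~\ref{lem:placement} is not attainable. Otherwise there are injective maps $T_k\in\Cs$ and placements $h_k$ with
\[
\|h_k-h_*\|<1/k,\qquad h_k(Y)\subset T_k(B)\subset X^{1/k}.
\]
By invariance of domain, $T_k^{-1}(h_k(Y))$ is compact. Choose $\varrho_k\in[1/2,1)$ so that $B_{\varrho_k}$ contains it, and define $\gamma_k$ as in Lemma~\ref{lem:bmo}. Then $h_k^{-1}\circ\gamma_k$ avoids $Y$ and has winding number $\pm1$ around the points of $Y$.

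On the other hand, $h_*^{-1}$ is Lipschitz, and so $\|h_k^{-1}-h_*^{-1}\|\le C/k$. The maps $h_k^{-1}\circ\gamma_k$ therefore stay inside a fixed cube, and Lemma~\ref{lem:bmo} gives $[h_k^{-1}\circ\gamma_k]\to0$. By Lemma~\ref{lem:lift} the winding numbers vanish for large $k$, a contradiction.

Now let $K$ be as in the theorem. It contains a foam by Lemma~\ref{lem:foam}. For any PL placement $h_0$, the set $h_0(K)$ is again a complex that contains a foam. Applying the above to $h_0(K)$, we find placements $h_*\circ h_0$ arbitrarily close to $h_0$ that are not attainable for $K$. Since the PL placements are dense and the attainable ones form a closed set, the theorem follows.\qed

\section{Application to shape optimisation}\label{sec:5}
\subsection{Optimisation procedure}
We follow \cite[Section~5]{ISW}. Given a shape function $J$, we minimise $T\mapsto J(T(B))$, starting from $T=\id$ and using gradients with respect to a fixed inner product $\mathfrak a$ as in Definition~\ref{def:search}. Suppose that $T$ is a bi-Lipschitz embedding and $v\in C_c^\infty(B;\R^3)$. Then $(T+tv)(B)=T(B)$ for small $t$, so the gradient $u$ at $T$ satisfies $\mathfrak a(u,v)=0$. If the displacements are normalised to have mean zero, a constant right-hand side appears instead.

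Steepest descent, conjugate gradients and L-BFGS take steps in the span of the gradients computed so far. Until the deformation degenerates, their iterates therefore lie in one elliptic search space. Its space $V$ is spanned by the constants and the function representing $\mathfrak a(\id,\cdot)$.

\begin{remark}\label{rem:scope}
This covers \eqref{eq:ip} with any positive Lipschitz weights, such as the boundary distance weight of \cite{ISW}. It also covers the unweighted method when $\alpha$ changes from step to step, because all iterates are then biharmonic. Finally, $\cB$ may be replaced by any closed domain diffeomorphic to it, since Definition~\ref{def:search} is invariant under a smooth change of variables.
\end{remark}

\subsection{A negative example: the house with two rooms}
We recall Bing's house. Start with the boundary of the box $[0,5]\times[0,3]\times[0,2]$ and a floor at height $1$. Add the tubes $\partial([1,2]^2)\times[1,2]$ and $\partial([3,4]\times[1,2])\times[0,1]$, and remove the open squares at both ends of each. Finally add the walls $[0,1]\times\{1\}\times[1,2]$ and $[4,5]\times\{1\}\times[0,1]$.

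The resulting complex is contractible \cite[Ch.~0]{Ha}. Two or three walls meet along each edge, so it is not collapsible. Two disjoint cycles in a link would require edges in all six coordinate directions at one point, and there is no such point. So the complex is generic.

\begin{corollary}
For every elliptic search space $\Cs$ there are $\eps>0$ and a smooth domain $\Omega^*$, with closure diffeomorphic to $\cB$, with the following property. No injective $T\in\Cs$ satisfies $T(B)=g(\Omega^*)$ for a homeomorphism $g$ of $\R^3$ with $\|g-\id\|<\eps$.
\end{corollary}
\begin{proof}
Let $K$ be the house, and let $h$ be a placement for which \eqref{eq:attain} cannot be met with tolerance $2\eps$. Smoothing the image of a thin regular neighbourhood gives a smooth ball with $h(K)\subset\Omega^*\subset h(K)^\eps$. A map $T$ as above would satisfy \eqref{eq:attain} with $h'=g\circ h$.
\end{proof}

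If $f$ is a smooth defining function of $\Omega^*$, then $\Omega^*$ is, up to null sets, the unique minimiser of the level set functional $J(\Omega)=\int_\Omega f\,dx$. The procedure above cannot approach this minimiser in the sense of the corollary with injective iterates, whatever the step sizes.

\section{Summary and future work}
For generic thin-walled shapes, collapsibility plays in three dimensions the role that simple connectivity plays in the plane. The walls of a collapsible complex may be curved and intertwined in any way, and the shape remains attainable for every Lam\'e system. For the other complexes no elliptic inner product attains all placements, and the inner product or the initial domain has to be adapted to the shape.

Theorem~\ref{thm:main}(i) is a statement about the search space. It does not assert that a descent method finds the maps constructed here, and these maps are strongly anisotropic. We have not determined the exact criterion for complexes that are not generic, or for shapes with thick parts. We also do not know whether a bounded number of restarts, each with the inner product posed on the current shape, suffices to reach every smooth ball.

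\begin{thebibliography}{99}
\bibitem{ADN} S.~Agmon, A.~Douglis and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math., 17 (1964), pp.~35--92.
\bibitem{Bi} R.~H. Bing, \emph{Some aspects of the topology of 3-manifolds related to the Poincar\'e conjecture}, in Lectures on Modern Mathematics II, Wiley, 1964, pp.~93--128.
\bibitem{BN} H.~Brezis and L.~Nirenberg, \emph{Degree theory and BMO; Part I: Compact manifolds without boundaries}, Selecta Math., 1 (1995), pp.~197--263.
\bibitem{Ca} D.~Catlin, \emph{Global regularity of the $\bar\partial$-Neumann problem}, Proc. Sympos. Pure Math., 41 (1984), pp.~39--49.
\bibitem{DHH} K.~Deckelnick, P.~J. Herbert and M.~Hinze, \emph{Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space}, arXiv:2603.02812 (2026).
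\bibitem{DLLM} B.~Deng, J.~Li, Y.~Liu and X.-N. Ma, \emph{The higher-dimensional Nitsche conjecture: sharp bounds and rigidity}, arXiv:2608.27303 (2026).
\bibitem{Dw} R.~P. Dwight, \emph{Robust mesh deformation using the linear elasticity equations}, in Computational Fluid Dynamics 2006, Springer, 2009, pp.~401--406.
\bibitem{FW} F.~Forstneri\v c and E.~F. Wold, \emph{Bordered Riemann surfaces in $\mathbf C^2$}, J. Math. Pures Appl., 91 (2009), pp.~100--114.
\bibitem{GV} F.~W. Gehring and J.~V\"ais\"al\"a, \emph{The coefficients of quasiconformality of domains in space}, Acta Math., 114 (1965), pp.~1--70.
\bibitem{Ha} A.~Hatcher, \emph{Algebraic topology}, Cambridge University Press, 2002.
\bibitem{He} B.~T. Helenbrook, \emph{Mesh deformation using the biharmonic operator}, Internat. J. Numer. Methods Engrg., 56 (2003), pp.~1007--1021.
\bibitem{ISW} J.~A. Iglesias, K.~Sturm and F.~Wechsung, \emph{Shape optimisation with nearly conformal transformations}, arXiv:1710.06496 (2017).
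\bibitem{IKO1} T.~Iwaniec, L.~V. Kovalev and J.~Onninen, \emph{The Nitsche conjecture}, J. Amer. Math. Soc., 24 (2011), pp.~345--373.
\bibitem{IKO2} T.~Iwaniec, L.~V. Kovalev and J.~Onninen, \emph{Harmonic mapping problem and affine capacity}, arXiv:1001.2124 (2010).
\bibitem{LF} V.~N. Lagunov and A.~I. Fet, \emph{Extremal problems for surfaces of prescribed topological type I}, Sibirsk. Mat. Zh., 4 (1963).
\bibitem{La} R.~S. Laugesen, \emph{Injectivity can fail for higher-dimensional harmonic extensions}, Complex Variables Theory Appl., 28 (1996), pp.~357--369.
\bibitem{Me} A.~D. Melas, \emph{An example of a harmonic map between Euclidean balls}, Proc. Amer. Math. Soc., 117 (1993), pp.~857--859.
\bibitem{Moi} E.~E. Moise, \emph{Geometric topology in dimensions 2 and 3}, Springer, 1977.
\bibitem{Mor} C.~B. Morrey, \emph{Multiple integrals in the calculus of variations}, Springer, 1966.
\bibitem{Mu} J.~Munkres, \emph{Obstructions to the smoothing of piecewise-differentiable homeomorphisms}, Ann. of Math., 72 (1960), pp.~521--554.
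\bibitem{RS} C.~P. Rourke and B.~J. Sanderson, \emph{Introduction to piecewise-linear topology}, Springer, 1972.
\bibitem{SS} V.~Schulz and M.~Siebenborn, \emph{Computational comparison of surface metrics for PDE constrained shape optimization}, Comput. Methods Appl. Math., 16 (2016), pp.~485--496.
\bibitem{Si} N.~Sibony, \emph{Une classe de domaines pseudoconvexes}, Duke Math. J., 55 (1987), pp.~299--319.
\end{thebibliography}

\end{document}
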